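# Splitting the budget: How well can a pilot study allocate a follow-up across two populations?

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to predict new variant counts in two populations is to decide how to divide a follow-up study between them. We determine how well this decision can be made when the goal is the total number of new variants. Suppose that variant frequencies form a Poisson point process, the pilot has $N$ samples from each population, and the follow-up is at least as large as the pilot. Suppose also that the expected variant count follows a power law with exponent $\sigma\in(0,1)$, up to a bounded remainder. We prove that the best rule loses, in the worst case, a fraction of order $N^{-\sigma/(1+\sigma)}$ of the attainable new variants. This is smaller than the relative error $N^{-\sigma/2}$ that is unavoidable in estimating their expected number. The lower bound holds inside the model of Shen et al. (2024), and the matching rule needs neither that model nor $\sigma$. Rules that use only variants with bounded pilot counts, including the rule obtained from the fitting procedure of Shen et al., lose at least order $N^{-\sigma/2}$ in the worst case over the same model. We also find the optimal rate for remainders as large as the square root of the count. Finally, we give the exact growth exponent of the model under proportional sampling.

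## 1 Introduction

Sequencing studies often draw on several groups, such as ancestry groups or tumor types, under one budget. The groups differ in how much variation they carry, and some variants occur in more than one of them. An experimenter who has run a pilot study must therefore decide how many further samples each group should receive.

The usual approach is to predict the yield of each design and choose the best. Ionita-Laza and Laird (2010) do so with a parametric model. Masoero et al. (2022) use a Bayesian nonparametric model to trade sample size against sequencing depth. Shen et al. (2024) construct a two-population model that allows shared variants, fit it to the rare variants of the pilot, and name resource allocation as a motivation. Sequential versions of the problem have been treated as bandit problems (Bubeck et al., 2013; Battiston et al., 2018).

The optimality theory for pilot studies has focused on prediction. Without assumptions on the frequencies, one can extrapolate by a logarithmic factor and no further, in one population (Orlitsky et al., 2016) or in several (Raghunathan et al., 2017). For one population with a power-law tail of index $\sigma$, Favaro and Naulet (2023) show that the optimal relative error is $N^{-\sigma/2}$, up to logarithms of the two sample sizes. Eriksson (2026) attains this rate with a simpler estimator. Optimizing predictions of this accuracy would guarantee a loss of the same order. We know of no earlier result that determines the optimal loss for the allocation itself under power-law growth.

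In this work, we determine that loss for two populations with equal pilot sizes and a follow-up at least as large as the pilot. After describing the problem (Section 2) and the power-law condition (Section 3), we prove a lower bound inside the model of Shen et al. (Section 4). In the worst case, every rule loses a fraction of order at least $N^{-\sigma/(1+\sigma)}$, and a rule based on their fit loses order at least $N^{-\sigma/2}$. We then give a rule that attains the first rate for every power law with bounded remainder (Section 5). So the worst-case loss of their approach can be improved by a power of $N$, and we identify the best rate that any improvement can reach. Last, we find the exact growth exponent of their model under proportional sampling, which they left open (Section 6).

## 2 Problem setup

We use the sampling model of Shen et al. (2024). The variant frequencies $\theta_\ell=(\theta_{1,\ell},\theta_{2,\ell})$ are the points of a Poisson point process on $[0,1]^2\setminus\{0\}$. Its rate measure $\nu$ is nonzero and satisfies $\int(\theta_1+\theta_2)\,d\nu<\infty$. Given the frequencies, a sample from population $p$ carries variant $\ell$ with probability $\theta_{p,\ell}$, independently across samples and variants.

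The pilot has $N$ samples from each population. For $\mathbf k=(k_1,k_2)\ne0$, let $\xi_{\mathbf k}$ be the number of variants seen $k_p$ times in population $p$. By the marking theorem (Kingman, 1993), the $\xi_{\mathbf k}$ are independent Poisson variables. They are sufficient for $\nu$, since the carriers of a variant are uniformly distributed given its counts.

The follow-up has $M\ge2N$ samples, and $T:=2N+M$ is the final study size. An *allocation* $m\in\{0,\dots,M\}$ gives $m$ follow-up samples to population 1 and the rest to population 2. Write
$$
\Phi(n_1,n_2):=\int\big[1-(1-\theta_1)^{n_1}(1-\theta_2)^{n_2}\big]\,d\nu .
$$
Variants absent from the pilot form a Poisson process that is independent of the pilot. So, given the pilot, the expected number of new variants is
$$
\Lambda(m):=\Phi(N+m,N+M-m)-\Phi(N,N).
$$

A *rule* chooses an allocation $\hat m$ from the pilot, possibly at random. We compare it with an experimenter who knows $\nu$. Its *regret* is
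$$
\mathrm{Reg}_\nu(\hat m):=1-\frac{\mathbb E\,\Lambda(\hat m)}{\Lambda^*},\qquad \Lambda^*:=\max_m\Lambda(m).
$$

## 3 A power-law framework for two populations

Consider a study of size $t$ that takes a share $a$ of its samples from population 1. Its Poissonized expected variant count is
$$
\Psi_t(a):=\int\big[1-e^{-t(a\theta_1+(1-a)\theta_2)}\big]\,d\nu .
$$
Fix $0<\beta\le\sigma<1$ and $R\ge1$.

**Condition (P).** There is a function $F:[0,1]\to[0,R]$ with $F(1/2)\ge1/R$ such that
$$
|\Psi_t(a)-t^\sigma F(a)|\le R\,t^{\sigma-\beta}\qquad\text{for all }t\ge1,\ a\in[0,1].
$$

We write $\mathcal C(\sigma,\beta,R)$ for the set of rate measures satisfying Condition (P). It is a two-population analogue of the second-order conditions of Hall and Welsh (1984) and Favaro and Naulet (2023). The case $\beta=\sigma$ is that of a *bounded remainder*.

For examples, use the polar coordinates $\theta=(rw,r(1-w))$ and the identity
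$$
\int_0^\infty(1-e^{-xr})\,\sigma r^{-1-\sigma}dr=\Gamma(1-\sigma)x^\sigma. \tag{1}
$$
Suppose $\nu$ differs by finite total variation from $\sigma r^{-1-\sigma}dr\,H(dw)$, where $H$ is any finite nonzero measure on $[0,1]$. By (1), $\nu\in\mathcal C(\sigma,\sigma,R)$ for some $R$. Mass of $H$ at $1/2$ describes variants with equal frequencies in the two populations. Mass at $0$ and $1$ describes private variants.

The rate measure proposed by Shen et al. is
$$
\nu_{\mathrm{prop}}(d\theta)=\alpha\,\frac{(\theta_1+\theta_2^{\sigma_2/\sigma_1})^{-\sigma_1}}{(\theta_1+\theta_2)^{\gamma_1+\gamma_2}}\prod_{p=1}^2\frac{\theta_p^{\gamma_p-1}(1-\theta_p)^{c_p-1}}{B(\gamma_p,c_p)}\,d\theta, \tag{2}
$$
with $\alpha,\gamma_p,c_p>0$ and $\sigma_p\in(0,1)$. We show in Section 6 that it satisfies Condition (P) outside one boundary case, with a bounded remainder when $\sigma_1=\sigma_2$.

## 4 Rare variants alone do not give an optimal allocation

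Call a rule *$v$-truncated* if it is a possibly randomized function of the $\xi_{\mathbf k}$ with $k_1,k_2\le v$. By sufficiency, every rule has the same regret as some $N$-truncated rule.

Shen et al. (2024, Section 6.2) split the pilot into two halves. They fit (2) to the numbers of variants that are absent from the first half and appear $\mathbf k$ times in the second, for $k_1,k_2\le10$. These numbers are binomial thinnings of the corresponding $\xi_{\mathbf k}$, with probabilities that do not depend on $\nu$. Their predictions use the data only through the fitted hyperparameters. Hence the allocation that maximizes their prediction is a $10$-truncated rule.

Let $R_\sigma:=1+\Gamma(1-\sigma)$.

**Theorem 1.** *Fix $\sigma\in(0,1)$. There are $c,N_0>0$, depending only on $\sigma$, such that the following holds for all $N\ge N_0$, $M\ge2N$ and $1\le v\le N$. Set*
$$
\gamma:=N^{\sigma/2}\min\{v,\,N^{\sigma/(1+\sigma)}\}^{(1-\sigma)/2}.
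$$
*Let $\nu_+$ and $\nu_-$ be given by (2) with $(\gamma_1,\gamma_2)=(\gamma+1,\gamma)$ and $(\gamma,\gamma+1)$ respectively, and with*
$$
\sigma_1=\sigma_2=\sigma,\qquad c_1=c_2=1,\qquad \alpha=\frac{\sigma}{\gamma(\gamma+1)B(\gamma+1,\gamma)}.
$$
*Then $\nu_\pm\in\mathcal C(\sigma,\sigma,R_\sigma)$, and every $v$-truncated rule satisfies*
$$
\max\{\mathrm{Reg}_{\nu_+}(\hat m),\ \mathrm{Reg}_{\nu_-}(\hat m)\}\ge c/\gamma .
$$

Taking $v=N$ gives the lower bound $cN^{-\sigma/(1+\sigma)}$ for all rules. Keeping $v$ fixed gives order $N^{-\sigma/2}$. For $\sigma=1/2$, these rates are $N^{-1/3}$ and $N^{-1/4}$. Both bounds apply even to a rule that is told the two candidate measures.

The proof is in Appendix B, and the idea is as follows. Under $\nu_\pm$ the populations are closely related, and favoring the wrong one loses a fraction of order $1/\gamma$. A variant seen about $k$ times carries information of order at most $\min\{k,\gamma\}/\gamma^2$ about which to favor. The pilot has about $(N/k)^\sigma$ such variants. The product increases in $k$ until $k\approx\gamma$, so the common variants are the most informative, although the rare ones are more numerous. A $v$-truncated rule receives total information of order at most $N^\sigma\min\{v,\gamma\}^{1-\sigma}/\gamma^2$. Our choice of $\gamma$ keeps this quantity bounded.

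## 5 An optimal rule

Under Condition (P), the best share $a$ is nearly the same at every large scale. We can therefore design a large follow-up by optimizing a study *smaller* than the pilot, whose yield can be estimated without extrapolation. We first treat fixed tuning parameters and then choose them from the data.

### 5.1 Allocation for fixed tuning parameters

Take $L\in[1,N]$ and set $q:=L/N$. Imagine keeping each pilot sample from population 1 with probability $qa$, and each from population 2 with probability $q(1-a)$. Given the pilot, the expected number of variants that remain is
$$
\hat\Psi_L(a):=\sum_{\mathbf k\ne0}\xi_{\mathbf k}\big[1-(1-qa)^{k_1}(1-q(1-a))^{k_2}\big].
$$
This is a binomial form of rarefaction (Hurlbert, 1971). The final share of population 1 must lie in $\mathcal A:=[N/T,\,1-N/T]$. For $\eta>0$, define
$$
\hat a:=\frac{\int_{\mathcal A}a\,e^{\eta\hat\Psi_L(a)}\,da}{\int_{\mathcal A}e^{\eta\hat\Psi_L(a)}\,da},\qquad \hat m:=\lfloor T\hat a\rfloor-N. \tag{3}
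$$

Write $\Delta_t(a):=\max_{\mathcal A}\Psi_t-\Psi_t(a)$. Our first bound concerns the small scale $L$ and needs no power law.

**Proposition 1.** *For every rate measure as in Section 2, every $L\in[1,N]$ and every $0<\eta\le1/48$,*
$$
\mathbb E\,\Delta_L(\hat a)\le\frac3\eta+\frac{72\eta L+8}{N}\,\max_{\mathcal A}\Psi_L .
$$

Appendix C gives the proof. There are two sources of noise. The first is the randomness of the frequencies. Its variance is controlled by the loss itself, so at $\eta=1/48$ it costs only a bounded number of variants. The second is the sampling of the pilot, which is damped by the factor $L/N$. Choosing $L$ and $\eta$ to balance these costs against the remainder in Condition (P) gives the optimal rate.

**Theorem 2.** *Fix $\sigma\in(0,1)$, $\beta\in[\sigma/2,\sigma]$ and $R\ge R_\sigma$. There are $c,C,N_0>0$, depending only on $(\sigma,\beta,R)$, such that for all $N\ge N_0$ and $M\ge2N$,*
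$$
c\,N^{-\beta/(1+2\beta-\sigma)}\ \le\ \inf_{\hat m}\ \sup_{\nu\in\mathcal C(\sigma,\beta,R)}\mathrm{Reg}_\nu(\hat m)\ \le\ C\,N^{-\beta/(1+2\beta-\sigma)}.
$$
*The rule (3) attains the upper bound with $L=N^{1/(1+2\beta-\sigma)}$ and $\eta=L^{\beta-\sigma}/48$.*

The lower bound is proved in Appendix B and the upper bound in Appendix C. The constants do not depend on $M$. For a bounded remainder, the rate is $N^{-\sigma/(1+\sigma)}$. By Theorem 1, knowing in addition that (2) is the true model does not improve this worst-case rate.

It is useful to compare allocation with estimation. The pilot cannot reliably distinguish $\nu\in\mathcal C(\sigma,\beta,R)$ from $(1+N^{-\sigma/2})\nu$. So every estimator of $\Lambda(m)$ has relative error of order at least $N^{-\sigma/2}$ under one of the two (Appendix B). The exponent in Theorem 2 equals $\sigma/2$ at $\beta=\sigma/2$ and is strictly larger for $\beta>\sigma/2$.

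### 5.2 Choosing the tuning parameters

For a bounded remainder, the rule can be run without knowing $\sigma$ or $R$. Let $J$ be the number of distinct variants in the pilot, and set $\hat\sigma:=\log\max\{J,1\}/\log N$. Let $\hat L$ be the largest power of two not exceeding $N^{1/(1+\hat\sigma)}$.

**Corollary 1.** *Use the rule (3) with $L=\hat L$ and $\eta=1/48$. For each $\sigma\in(0,1)$ and $R\ge1$, there are $C,N_0$ such that for all $N\ge N_0$ and $M\ge2N$,*
$$
\sup_{\nu\in\mathcal C(\sigma,\sigma,R)}\mathrm{Reg}_\nu(\hat m)\le C\,N^{-\sigma/(1+\sigma)}.
$$

The proof is at the end of Appendix C.

## 6 Exact power laws for the model of Shen et al.

It remains to relate (2) to Condition (P). Let $p$ be a population with the smaller rate parameter and $\neg p$ the other. Define
$$
\sigma_*:=\sigma_p+\Big(\frac{\sigma_{\neg p}}{\sigma_p}-1\Big)\max\{\sigma_p-\gamma_p,\,0\}.
$$
For sampling in a fixed proportion, Shen et al. (2024, Section 7) bound the growth exponent below by $\sigma_*$ and above by $\sigma_{\neg p}+\delta$, for any small $\delta>0$. Their lower exponent is the true one.

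**Proposition 2.** *Fix the hyperparameters of (2).*

1. *If $\sigma_1=\sigma_2=\sigma$, then $\nu_{\mathrm{prop}}\in\mathcal C(\sigma,\sigma,R)$ for some $R$.*
2. *If $\sigma_p<\sigma_{\neg p}$ and $\gamma_p\ne\sigma_p$, then $\nu_{\mathrm{prop}}\in\mathcal C(\sigma_*,\beta,R)$ for some $\beta>0$ and $R$.*
3. *If $\sigma_p<\sigma_{\neg p}$ and $\gamma_p=\sigma_p$, then $\Psi_t(a)\asymp t^{\sigma_*}\log t$ as $t\to\infty$, for each $a\in(0,1)$.*

Appendix D gives the proof, and Lemma S1 transfers these growth rates to $\Phi$. When $\gamma_p>\sigma_p$, the larger rate parameter has no effect on the exponent. In the simulation of Shen et al. with $(\sigma_1,\sigma_2,\gamma_1)=(0.3,0.6,0.1)$, we get $\sigma_*=0.5$. They report a fitted slope of $0.49$ for the faster population.

## 7 Discussion

For power laws with a bounded remainder, we found that the minimax regret of allocating a follow-up between two populations has order $N^{-\sigma/(1+\sigma)}$. By Theorem 1, a rule can attain this rate only if it uses variants with pilot counts of order at least $N^{\sigma/(1+\sigma)}$. A fixed truncation of the frequency spectrum therefore loses a power of $N$, even under a correct model.

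These are worst-case, large-sample statements. The hard populations become more alike as $N$ grows, we have not optimized constants, and we report no experiments. The results do not conflict with the good performance that Shen et al. observe at their sample sizes.

Several questions remain. We have not proved a matching upper bound for $v$-truncated rules. For $\beta<\sigma/2$, Appendix C gives regret $O(N^{-\beta})$, which we do not claim is optimal. Unequal pilot sizes, a growing number of populations, and the objective of maximizing shared variants are also left open.

## Appendix A. Reduction to the Poissonized count

In Appendices A–C, the positive constants $c,C,N_0$ depend only on $(\sigma,\beta,R)$ and may change from line to line.

**Lemma S1.** *Let $u\in[0,1]^2$, let $n_1,n_2\ge N$ be integers, and set $x=n_1u_1+n_2u_2$. Then*
$$
0\le e^{-x}-(1-u_1)^{n_1}(1-u_2)^{n_2}\le(1-e^{-x})/N .
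$$

*Proof.* We have $e^{-u_p}(1-u_p^2)\le1-u_p\le e^{-u_p}$. Also,
$$
\prod_p(1-u_p^2)^{n_p}\ge1-\sum_pn_pu_p^2\ge1-x^2/N .
$$
So the difference lies in $[0,x^2e^{-x}/N]$. Finally, $x^2\le x+x^2/2+x^3/6\le e^x-1$. ∎

**Lemma S2.** *Let $\nu\in\mathcal C(\sigma,\beta,R)$, $N\ge N_0$ and $M\ge2N$. Then $cN^\sigma\le\Phi(N,N)\le CN^\sigma$ and $cT^\sigma\le\Lambda^*\le CT^\sigma$. For $a\in\mathcal A$ and $m=\lfloor Ta\rfloor-N$,*
$$
|\Lambda^*-\Lambda(m)-\Delta_T(a)|\le CT^\sigma/N .
$$

*Proof.* Lemma S1 gives $\Psi_{2N}(1/2)\le\Phi(N,N)\le(1+1/N)\Psi_{2N}(1/2)$. With Condition (P), this proves the bounds on $\Phi(N,N)$.

Put $a'=(N+m)/T$. Then $|a'-a|\le1/T\le\min\{a,1-a\}/N$. Since $1-e^{-x}$ is increasing, concave and zero at zero, $|\Psi_T(a')-\Psi_T(a)|\le\Psi_T(a)/N$. Combining this with Lemma S1 and $\Psi_T\le2RT^\sigma$ gives
$$
|\Lambda(m)+\Phi(N,N)-\Psi_T(a)|\le4RT^\sigma/N .
$$
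The map $a\mapsto m$ is onto $\{0,\dots,M\}$, so the same bound holds for the two maxima. This proves the last claim and the upper bound on $\Lambda^*$. Since $T\ge4N$, taking $a=1/2$ gives
$$
\Lambda^*\ge(1-2^{-\sigma})T^\sigma/R-CT^\sigma N^{-\beta}\ge cT^\sigma .\qquad∎
$$

## Appendix B. Proofs of the lower bounds

Both lower bounds use one family of measures. In polar coordinates, put $z=2w-1$. Take $\gamma\ge4$ and $\tau\in[1/N,2]$. Let $\nu_0$ be the restriction of $\sigma r^{-1-\sigma}dr\,\mathrm{Beta}(\gamma,\gamma)(dw)$ to the unit square, and set
$$
d\nu_\pm:=\big(1\pm z\,\mathbf 1\{r\le\tau\}\big)\,d\nu_0 .
$$
Perturbing a power law only beyond a threshold follows Hall and Welsh (1984).

Multiplying the $\mathrm{Beta}(\gamma,\gamma)$ density by $1+z$ or $1-z$ gives the $\mathrm{Beta}(\gamma+1,\gamma)$ or $\mathrm{Beta}(\gamma,\gamma+1)$ density. When $\sigma_1=\sigma_2=\sigma$ and $c_1=c_2=1$, the measure (2) equals
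$$
\alpha\gamma_1\gamma_2\,r^{-1-\sigma}w^{\gamma_1-1}(1-w)^{\gamma_2-1}\,dr\,dw
$$
on the square. So $\tau=2$ gives exactly the pair in Theorem 1.

Let $Z=2W-1$ with $W\sim\mathrm{Beta}(\gamma,\gamma)$. It is symmetric, and $\mathbb EZ^2=1/(2\gamma+1)$. With $s=2a-1$ and $y=tr/2$,
$$
t(a\theta_1+(1-a)\theta_2)=y(1+sz).
$$

**Lemma S3 (Power law).** *If $\gamma\tau^\beta\ge1$, then $\nu_\pm\in\mathcal C(\sigma,\beta,R_\sigma)$.*

*Proof.* Compare $\nu_\pm$ with the measure $(1\pm z)\sigma r^{-1-\sigma}dr\,\mathrm{Beta}(\gamma,\gamma)(dw)$ on the whole quadrant. By (1), the latter has Poissonized count $t^\sigma F_\pm(a)$, where
$$
F_\pm(a)=2^{-\sigma}\Gamma(1-\sigma)\,\mathbb E[(1\pm Z)(1+sZ)^\sigma].
$$
Thus $F_\pm\le\Gamma(1-\sigma)$ and $F_\pm(1/2)\ge1/2\ge1/R_\sigma$.

On $\{r>1\}$ both measures have mass at most 1, so their contributions differ by at most 1. On $\{r\le\min(\tau,1)\}$ they agree. At a radius $r\in(\tau,1]$, their contributions differ by
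$$
\big|\mathbb E[Z(1-e^{-y(1+sZ)})]\big|=e^{-y}\big|\mathbb E[Z\sinh(ysZ)]\big|\le e^{-y}\sinh(y)\,\mathbb EZ^2\le\frac{1-e^{-tr}}{\gamma}.
$$
We used symmetry and the convexity of $\sinh$ on $[0,\infty)$. Integrating over $r>\tau$ gives at most
$$
\gamma^{-1}\Gamma(1-\sigma)\min\{t,1/\tau\}^\sigma\le\Gamma(1-\sigma)\frac{t^{\sigma-\beta}}{\gamma\tau^\beta}\le\Gamma(1-\sigma)\,t^{\sigma-\beta}.\qquad∎
$$

**Lemma S4 (Cost of favoring the wrong population).** *Let $a\in\mathcal A$. Then $\Delta_T(a)\ge cT^\sigma/\gamma$ under $\nu_+$ if $a\le1/2$, and under $\nu_-$ if $a\ge1/2$.*

*Proof.* By symmetry it suffices to treat $\nu_+$. Take $y=Tr/2$. Since $\nu_0$ is invariant under $z\mapsto-z$,
$$
\Psi_T(a)-\Psi_T(1/2)=\int e^{-y}\big[\mathbf 1\{r\le\tau\}\,z\sinh(ysz)-(\cosh(ysz)-1)\big]\,d\nu_0 .
$$
This is nonpositive when $s\le0$.

Now take $0<s\le1/2$, so that $a\in\mathcal A$. For the first term, use $z\sinh(ysz)\ge ysz^2$ and integrate only over $y\le1$. On that set, $r\le2/T\le\min\{\tau,1\}$. For the second term, use
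$$
e^{-y}(\cosh(ysz)-1)\le s^2z^2e^{-y}(\cosh y-1)\le s^2z^2(1-e^{-y})/2
$$
and integrate over the whole quadrant. We obtain
$$
\Psi_T(a)-\Psi_T(1/2)\ge\frac{(T/2)^\sigma}{2\gamma+1}\Big[\frac{\sigma s}{e(1-\sigma)}-\frac{\Gamma(1-\sigma)s^2}{2}\Big].
$$
The bracket is positive for a small $s$ that depends only on $\sigma$. ∎

Let $\lambda^\pm_{\mathbf k}$ be the mean of $\xi_{\mathbf k}$ under $\nu_\pm$, and define
$$
D_v:=\sum_{\mathbf k\ne0,\ k_1,k_2\le v}\Big(\sqrt{\lambda^+_{\mathbf k}}-\sqrt{\lambda^-_{\mathbf k}}\Big)^2 .
$$

**Lemma S5 (Information in the pilot).** *For $1\le v\le N$,*
$$
D_v\le4+C\,N^\sigma\min\{v,\gamma,N\tau\}^{1-\sigma}/\gamma^2 .
$$

*Proof.* Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, does not increase under Markov kernels, and is at most the Kullback–Leibler divergence.

Consider a variant of radius $r\le1/2$ and its censored counts $(\min\{k_1,v+1\},\min\{k_2,v+1\})$. Let $d(r)$ be $H^2$ between their laws when $w\sim\mathrm{Beta}(\gamma+1,\gamma)$ and when $w\sim\mathrm{Beta}(\gamma,\gamma+1)$.

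The function $(\lambda,\lambda')\mapsto(\sqrt\lambda-\sqrt{\lambda'})^2$ is convex and homogeneous of degree one, hence subadditive. The measures $\nu_\pm$ agree on $\{r>\tau\}$, and each has mass at most 2 on $\{r>1/2\}$. Therefore
$$
D_v\le4+\int_0^{\min\{\tau,1/2\}}d(r)\,\sigma r^{-1-\sigma}dr. \tag{S1}
$$

We bound $d(r)$ in two ways. First, revealing $w$ gives
$$
d(r)\le\mathbb E\big(\sqrt{1+Z}-\sqrt{1-Z}\big)^2\le2\,\mathbb EZ^2\le1/\gamma .
$$

Second, consider one population and two frequencies $u,u'\in(0,1/2]$. The censored count is a function of the Bernoulli trials stopped at time $S$, the earlier of trial $N$ and the $(v+1)$-st success. Wald's identity gives $u\,\mathbb E_uS\le\min\{Nu,v+1\}$. The divergence of one trial is at most its chi-squared divergence, which is at most $2(u-u')^2/u'$. By the chain rule, the divergence between the censored counts is at most
$$
2\min\{Nu,v+1\}\,\frac{(u-u')^2}{uu'} .
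$$

Now couple the two beta laws. Take independent $G_0\sim\mathrm{Gamma}(1)$ and $G_1,G_2\sim\mathrm{Gamma}(\gamma)$, and set
$$
W_+=\frac{G_0+G_1}{G_0+G_1+G_2},\qquad W_-=\frac{G_1}{G_0+G_1+G_2}.
$$
For the two resulting frequencies in population $p$, we have $(u-u')^2/(uu')\le G_0^2/G_p^2$. This ratio has mean $2/((\gamma-1)(\gamma-2))$. Given the $G_i$, divergences add over the two populations. Joint convexity then gives
$$
d(r)\le\frac{8\min\{Nr,v+1\}}{(\gamma-1)(\gamma-2)} .
$$

Together, the two bounds show that $d(r)\le C\min\{Nr,\kappa\}/\gamma^2$ on the range of (S1), where $\kappa=\min\{v,\gamma,N\tau\}$. The claim follows from
$$
\int_0^\infty\min\{Nr,\kappa\}\,\sigma r^{-1-\sigma}dr=\frac{N^\sigma\kappa^{1-\sigma}}{1-\sigma}.\qquad∎
$$

**Proof of Theorem 1 and of the lower bound in Theorem 2.** We use Le Cam's two-point method. Let $P_\pm$ be the laws of the truncated counts. They are products of Poisson laws, so $\int\sqrt{dP_+dP_-}=e^{-D_v/2}$. Le Cam's inequality (Tsybakov, 2009, Lemma 2.3) states that
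$$
\int\min\{dP_+,dP_-\}\ge\frac12\Big(\int\sqrt{dP_+dP_-}\Big)^2 .
$$
Hence, for a $v$-truncated rule with final share $\tilde a=(N+\hat m)/T$,
$$
P_+(\tilde a\le1/2)+P_-(\tilde a>1/2)\ge\tfrac12e^{-D_v}. \tag{S2}
$$

Suppose that $4\le\gamma\le\sqrt N$ and $\gamma\tau^\beta\ge1$. By Lemmas S2–S4, the loss $1-\Lambda(\hat m)/\Lambda^*$ on either event in (S2) is at least $c/\gamma-C/N$. For $N\ge N_0$, this is at least $c/(2\gamma)$. The loss is always nonnegative, so
$$
\max_\pm\mathrm{Reg}_{\nu_\pm}(\hat m)\ge c\,e^{-D_v}/\gamma .
$$

For Theorem 1, take $\beta=\sigma$, $\tau=2$ and the stated $\gamma$. If $v\le N^{\sigma/(1+\sigma)}$, then $\gamma^2=N^\sigma v^{1-\sigma}$. Otherwise $\gamma=N^{\sigma/(1+\sigma)}$, so $\gamma^2=N^\sigma\gamma^{1-\sigma}$. In both cases Lemma S5 gives $D_v\le C$.

For Theorem 2, take $v=N$, $\tau=N^{-1/(1+2\beta-\sigma)}$ and $\gamma=\tau^{-\beta}$. Then $\tau\ge1/N$ because $\beta\ge\sigma/2$. Also $N^\sigma(N\tau)^{1-\sigma}=\gamma^2$, so again $D_v\le C$.

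In each case $N^{\sigma/2}\le\gamma\le\sqrt N$, so the conditions on $\gamma$ hold for $N\ge N_0$. ∎

**The estimation bound in Section 5.1.** Take $\nu\in\mathcal C(\sigma,\beta,R)$ and $\epsilon=N^{-\sigma/2}$. For the pair $\nu$ and $(1+\epsilon)\nu$, Lemma S2 gives
$$
D_N=\Phi(N,N)\big(\sqrt{1+\epsilon}-1\big)^2\le C .
$$
The two values of $\Lambda(m)$ differ by the factor $1+\epsilon$, so no estimate has relative error below $\epsilon/3$ for both. By Le Cam's inequality, under one of the two measures the relative error is at least $\epsilon/3$ with probability at least $e^{-C}/4$.

## Appendix C. Proofs of the upper bounds

**Proof of Proposition 1.** Let $a^*$ maximize $\Psi_L$ on $\mathcal A$, and write $\Psi^*=\Psi_L(a^*)$ and $\Delta=\Delta_L$. The function $\Delta$ is convex and nonnegative on $\mathcal A$, with $\Delta(a^*)=0$. Set $(a_1,a_2)=(a,1-a)$ and
$$
x_a=L(a_1\theta_1+a_2\theta_2),\qquad Y_a=\prod_p(1-qa_p)^{k_p}.
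$$
Let $\mathbb E_\theta$ denote expectation over independent $k_p\sim\mathrm{Binomial}(N,\theta_p)$.

*Step 1: randomness of the frequencies.* For $x,x'\ge0$,
$$
(e^{-x}-e^{-x'})^2\le4(e^{-x/2}-e^{-x'/2})^2=4\big(e^{-x}+e^{-x'}-2e^{-(x+x')/2}\big).
$$
For $a\in\mathcal A$, it follows that
$$
\int(e^{-x_a}-e^{-x_{a^*}})^2d\nu\le4\Big[2\Psi_L\Big(\frac{a+a^*}2\Big)-\Psi_L(a)-\Psi^*\Big]\le4\Delta(a). \tag{S3}
$$

*Step 2: sampling of the pilot.* We have $\mathbb E_\theta Y_a=\prod_p(1-qa_p\theta_p)^N$. By Lemma S1,
$$
0\le e^{-x_a}-\mathbb E_\theta Y_a\le(1-e^{-x_a})/N. \tag{S4}
$$
Likewise,
$$
\mathbb E_\theta Y_a^2=\prod_p\big(1-qa_p(2-qa_p)\theta_p\big)^N\le e^{-(2-q)x_a}.
$$
Using $e^{qx}-1\le q(e^x-1)$ and $1/N\le q$, we get
$$
\mathbb E_\theta(Y_a-e^{-x_a})^2\le e^{-2x_a}(e^{qx_a}-1)+\frac{2(1-e^{-x_a})}N\le3q(1-e^{-x_a}). \tag{S5}
$$

*Step 3: an exponential moment.* Put $\hat\Delta(a)=\hat\Psi_L(a^*)-\hat\Psi_L(a)$. This is the sum over variants of $f=Y_a-Y_{a^*}$. We have $|f|\le1$, and $f=0$ for unseen variants. Let $b=\Psi^*/N$. By (S3)–(S5),
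$$
|\mathbb E\hat\Delta(a)-\Delta(a)|\le b,\qquad\int\mathbb E_\theta f^2\,d\nu\le12\Delta(a)+18q\Psi^* .
$$
Apply Campbell's formula and the bound $e^{-u}-1\le-u+u^2$ for $|u|\le1$. Since $\eta\le1/48$,
$$
\log\mathbb Ee^{-\eta\hat\Delta(a)}=\int\mathbb E_\theta(e^{-\eta f}-1)\,d\nu\le-\tfrac34\eta\Delta(a)+\eta b+18\eta^2q\Psi^*. \tag{S6}
$$

*Step 4: averaging.* This step is a form of the localization argument for exponential weights (Zhang, 2006; Catoni, 2007). Define the convex functional $I(g)=\log\int_{\mathcal A}e^{-\eta g(a)}da$. The point $\hat a$ is the mean of the density on $\mathcal A$ proportional to $e^{-\eta\hat\Delta}$. Jensen's inequality for the convex function $e^{\eta\Delta/4}$ gives
$$
\tfrac\eta4\Delta(\hat a)\le I(\hat\Delta-\Delta/4)-I(\hat\Delta).
$$
All expectations below are finite, because $|\hat\Delta|$ is at most the Poisson variable $J$. By concavity of the logarithm and (S6),
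$$
\mathbb E\,I(\hat\Delta-\Delta/4)\le I(\Delta/2)+\eta b+18\eta^2q\Psi^* .
$$
By convexity of $I$,
$$
\mathbb E\,I(\hat\Delta)\ge I(\mathbb E\hat\Delta)\ge I(\Delta)-\eta b .
$$
The map $a\mapsto(a+a^*)/2$ sends $\mathcal A$ into itself, and $\Delta((a+a^*)/2)\le\Delta(a)/2$. A change of variables therefore gives $I(\Delta)\ge I(\Delta/2)-\log2$. Combining these bounds,
$$
\tfrac\eta4\,\mathbb E\Delta(\hat a)\le\log2+2\eta b+18\eta^2q\Psi^* .
$$
Multiply by $4/\eta$ and use $4\log2<3$. ∎

**Proof of the upper bound in Theorem 2.** Condition (P) gives, for $t\ge1$,
$$
\big|t^{-\sigma}\Delta_t(a)-(\max_{\mathcal A}F-F(a))\big|\le2Rt^{-\beta}.
$$
Since $T\ge L$, it follows that $T^{-\sigma}\Delta_T(a)\le L^{-\sigma}\Delta_L(a)+4RL^{-\beta}$. Apply Lemma S2 and Proposition 1, using $\Psi^*\le2RL^\sigma$ and $1/N\le L^{-\beta}$. For every $\beta\in(0,\sigma]$, $L\in[1,N]$ and $\eta\le1/48$, we get
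$$
\mathrm{Reg}_\nu(\hat m)\le C\Big(L^{-\beta}+\frac1{\eta L^\sigma}+\frac{\eta L}N\Big). \tag{S7}
$$
The choices in Theorem 2 are admissible and make each term of order $L^{-\beta}$. ∎

For $\beta<\sigma/2$, taking $L=N$ and $\eta=N^{-\sigma/2}/48$ in (S7) gives the bound mentioned in Section 7.

**Proof of Corollary 1.** The variable $J$ is Poisson with mean $\Phi(N,N)\in[cN^\sigma,CN^\sigma]$. By Chebyshev's inequality, it lies within a factor of two of its mean with probability at least $1-CN^{-\sigma}$. On this event, $|\hat\sigma-\sigma|\le C/\log N$. So $\hat L$ belongs to the set $\mathcal L$ of powers of two in
$$
[cN^{1/(1+\sigma)},\,CN^{1/(1+\sigma)}]\cap[1,N].
$$
This set is deterministic and has boundedly many elements.

Let $\hat m_L$ be the rule (3) with a fixed $L$ and $\eta=1/48$. The loss lies in $[0,1]$, so
$$
\mathrm{Reg}_\nu(\hat m_{\hat L})\le CN^{-\sigma}+\sum_{L\in\mathcal L}\mathrm{Reg}_\nu(\hat m_L).
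$$
By (S7) with $\beta=\sigma$, each summand is at most $CN^{-\sigma/(1+\sigma)}$. ∎

## Appendix D. Proof of Proposition 2

Constants in this appendix may depend on all the hyperparameters. Write
$$
x=\theta_p,\quad y=\theta_{\neg p},\quad s=\sigma_p,\quad\rho=\sigma_{\neg p}/\sigma_p,\quad g=\gamma_p,\quad g'=\gamma_{\neg p}.
$$
Let $r=x+y$ and $w=x/r$. After replacing $a$ by $1-a$ if necessary, $a$ is the share of population $\neg p$.

Let $\|\cdot\|$ be the $\ell_{1/\sigma_1}$ norm on $\mathbb R^2$. On nonnegative vectors, it lies between the maximum and the sum of the coordinates. Without the factors $(1-\theta_1)^{c_1-1}(1-\theta_2)^{c_2-1}$, the density (2) is
$$
f(x,y)=\frac{K\,x^{g-1}y^{g'-1}}{(x+y)^{g+g'}\,\|(x^s,y^{\rho s})\|}
$$
for a constant $K$. Since $\int_0^\infty y^{g'-1}(x+y)^{-g-g'}dy=B(g,g')x^{-g}$, the $x$-marginal of $f$ is $O(x^{-1-s})$. In the same way, the $y$-marginal is $O(y^{-1-\rho s})$. In particular, $\int rf<\infty$.

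The omitted factors equal $1+O(r)$ on $\{r\le1/2\}$, and both measures are finite on $\{r>1/2\}$. Omitting them thus changes $\Psi_t$ by $O(1)$, uniformly in $t$ and $a$. So we may work with $f$.

*The case $\rho=1$.* Here $\|(x^s,y^s)\|=r^s$. The measure is a multiple of $r^{-1-s}dr\,\mathrm{Beta}(g,g')(dw)$ restricted to the square. The mass outside the square is finite, so (1) proves part 1.

*The case $\rho>1$ and $g>s$.* Replace the norm in $f$ by $x^s$ and call the result $f^\circ$. On the whole quadrant, $f^\circ$ defines a multiple of $r^{-1-s}dr\,\mathrm{Beta}(g-s,g')(dw)$. By (1), its Poissonized count is $t^sF(a)$, with $F$ bounded and $F(1/2)>0$.

Choose $0<\delta<\min\{s,\ g-s,\ s/(\rho-1)\}$ and put $\beta=\delta(\rho-1)$. On the square,
$$
0\le1-f/f^\circ\le\min\{1,\ y^{\rho s}/x^s\}\le r^\beta w^{-\delta}.
$$
The function $w^{-\delta}$ is integrable under $\mathrm{Beta}(g-s,g')$. Hence
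$$
|\Psi_t(a)-t^sF(a)|\le C+C\int_0^\infty(1-e^{-tr})\,r^{\beta-1-s}dr=O(t^{s-\beta}).
$$
This proves part 2 when $g>s$, since then $\sigma_*=s$.

*The case $\rho>1$ and $g\le s$.* The bound on the $x$-marginal gives
$$
0\le\Psi_t(a)-\int(1-e^{-tay})f\le\int(1-e^{-tx})f=O(t^s). \tag{S8}
$$
Substituting $x=y^\rho u$ shows that the $y$-marginal is $Ky^{-1-\sigma_*}Q(y)$ on $(0,1]$, where
$$
Q(y)=\int_0^{y^{-\rho}}\frac{u^{g-1}\,du}{(1+uy^{\rho-1})^{g+g'}\,\|(u^s,1)\|}.
$$

Suppose $g<s$. Then $Q_0:=\int_0^\infty u^{g-1}\|(u^s,1)\|^{-1}du$ is finite and positive. Choose $0<\delta<s-g$ and put $\beta=\delta(\rho-1)$, so that $\beta<\sigma_*-s$. We have
$$
0\le1-\frac{\mathbf 1\{u\le y^{-\rho}\}}{(1+uy^{\rho-1})^{g+g'}}\le C\min\{1,\ uy^{\rho-1}\}\le Cu^\delta y^\beta .
$$
It follows that $Q(y)=Q_0+O(y^\beta)$. By (1) and (S8), uniformly in $a$,
$$
\Psi_t(a)=\frac{KQ_0\,\Gamma(1-\sigma_*)}{\sigma_*}\,(ta)^{\sigma_*}+O(t^{\sigma_*-\beta}).
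$$
This completes part 2.

Finally, suppose $g=s$, so that $\sigma_*=s$. The integrand of $Q$ is of order $u^{s-1}$ on $(0,1]$ and of order $1/u$ on $[1,y^{1-\rho}]$. Its integral beyond $y^{1-\rho}$ is bounded. Hence $Q(y)\asymp1+\log(1/y)$. For fixed $a>0$, splitting the integral at $y=1/t$ gives
$$
\int_0^1(1-e^{-tay})\,y^{-1-s}\big(1+\log(1/y)\big)\,dy\asymp t^s\log t .
$$
Together with (S8), this proves part 3. ∎
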